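# How Short Can Stable Conformal Prediction Sets Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable conformal prediction (`stabCP`) replaces the infinitely many refits of full conformal prediction by one fit and a correction computed from stability bounds. Since no data are held out, one may hope that a good learner with sharp bounds always matches split conformal prediction. We show that this is false for bounds that do not depend on the labels. In Gaussian regression, we characterize the smallest excess length of `stabCP` over all learners and all such bounds, on average over any fixed window of coverage levels. For a dictionary of $M$ functions, the minimax rate is $\sqrt M/n$ up to a logarithm when $\log n\le M\le n$, and exactly $\sqrt{\log M/n}$ when $M\ge n^2$. Splitting achieves $\log M/n$. For halfspaces with $d\ge2$ parameters, the rate is $n^{-d/(2d-1)}$ up to a logarithm, against $\log n/n$ for splitting. The lower bounds allow any number of fits, and the upper bounds use one.

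## 1 Introduction

Conformal prediction turns any symmetric learner into a prediction set with finite-sample coverage (Vovk et al., 2005). The full version refits the learner for every candidate response. The split version fits once, but reserves part of the sample for calibration (Papadopoulos et al., 2002). Ndiaye (2022) proposed a third option: impute the unknown response, fit once on all the data, and enlarge each residual by a bound $\tau_i$ on the effect of the imputation.

The resulting set is valid, and its length depends on two quantities that the user controls. One is the accuracy of the learner. The other is the size of the bounds, which Ndiaye (2022) describes as often of order $1/n$. When an interval is too long, one can look for a sharper bound, a more stable learner, or a larger batch of imputed values. We determine how much these three remedies can achieve together.

**Contribution.** We prove that the optimal excess length of `stabCP` is governed by the sum of the learner's risk and the average worst-case influence of one label on the prediction at another point (Theorem 3.2). We then solve this trade-off for finite dictionaries and for halfspaces (Theorems 3.5 and 3.6).

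| Regression functions | Split conformal, at most | Best possible `stabCP` |
|---|---|---|
| Worst dictionary of size $M$, $\log n\le M\le n$ | $\log M/n$ | $\sqrt M/n$, up to a factor $\log M$ |
| Worst dictionary of size $M$, $n^2\le M\le 2^{n/2}$ | $\log M/n$ | $\sqrt{\log M/n}$ |
| Halfspaces on the sphere $\mathbb S^d$, $d\ge2$ | $\log n/n$ | $n^{-d/(2d-1)}$, up to a factor $\log n$ |

Thus the stability correction can cost polynomially more than the split it replaces, even in a model with two parameters.

**Notation.** We write $N=n+1$, $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The $k$-th smallest of $u_1,\dots,u_n$ is $u_{(k)}$, and $u_{(N)}=\infty$. The projection of $t$ onto $[-a,a]$ is $[t]_a$. For $\varepsilon\sim\mathcal N(0,1)$, let
$$G_\delta(t)=\mathbb P(|\varepsilon-\delta|\le t),\qquad G=G_0,\qquad q_\alpha=G^{-1}(1-\alpha).$$
Recall that $G_\delta\le G$ and that $G$ is concave on $[0,\infty)$. We fix arbitrary levels $0<\alpha_1<\alpha_2<1/2$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha_1,\alpha_2$ and, for halfspaces, on $d$. We assume that $n$ exceeds such a constant.

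## 2 Stable Conformal Prediction

Let $P$ be an atomless distribution on a standard Borel space, and let $\mathcal F$ be a class of functions with values in $[0,1]$. The observations are independent, with
$$x_i\sim P,\qquad y_i=f(x_i)+\varepsilon_i,\qquad i\in[N],$$
where $f\in\mathcal F$ and $\varepsilon_i\sim\mathcal N(0,1)$ is independent of $x_i$. The response $y_N$ is hidden. We put $X=(x_1,\dots,x_N)$, $y=(y_1,\dots,y_N)$ and $y(z)=(y_1,\dots,y_n,z)$.

A *learner* maps a dataset of size $N$ to a prediction function, without using the order of the data. It may depend on $P$ and $\mathcal F$. We write $g_i(y)$ for its prediction at $x_i$, leaving $X$ implicit. Since the covariates are almost surely distinct, every permutation-equivariant map $g$ defines a learner.

**Definition 2.1 (Influence and label-free bounds).** The influence of label $j$ on prediction $i$ is
$$I_{ij}=\sup\{|g_i(y)-g_i(y')|:\ y,y'\in\mathbb R^N\text{ differ only in coordinate }j\}.$$
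*Label-free stability bounds* are functions $\tau_1,\dots,\tau_N$ of $X$ such that $\tau_i\ge I_{iN}$.

For the absolute residual score, this is the stability condition of Ndiaye (2022), with bounds chosen before the labels are seen. Each $\tau_i$ may depend on the entire design. The bounds of that paper for Lipschitz losses have this form. Its variant for smooth losses, in which a constant is computed from the labels, does not. Suprema of Borel functions such as $I_{ij}$ are universally measurable, which suffices below.

Let $k=\lceil(1-\alpha)N\rceil$. For an imputed value $\hat z$, the `stabCP` interval is
$$\Gamma^{(\alpha)}_{\hat z}=\big[g_N(y(\hat z))\pm(U_{(k)}(\hat z)+\tau_N)\big],\qquad U_i(\hat z)=|y_i-g_i(y(\hat z))|+\tau_i .$$
The batch version returns $\Gamma^{(\alpha)}=\bigcap_{\hat z\in\mathcal Z}\Gamma^{(\alpha)}_{\hat z}$. We allow the nonempty set $\mathcal Z$ to be infinite and to depend on the observed data.

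An oracle that knows $f$ uses an interval of length $2q_\alpha$. We therefore define
$$\Delta_\alpha(f)=\mathbb E|\Gamma^{(\alpha)}|-2q_\alpha,\qquad \Delta(f)=\frac1{\alpha_2-\alpha_1}\int_{\alpha_1}^{\alpha_2}\Delta_\alpha(f)\,d\alpha,$$
and
$$\Delta^*(\mathcal F,P)=\inf\ \sup_{f\in\mathcal F}\Delta(f).$$
The infimum is over all learners, label-free bounds and batches. Averaging over levels localizes the sum-of-$p$-values criterion of Vovk et al. (2016). For bounds of the usual form, our lower bounds also hold at each single level.

### 2.1 Statistical Limitations and Previous Works

Lei et al. (2018) showed that, for smooth symmetric noise, the estimation error affects the length of a residual-based interval only at second order. This gives the following benchmark, proved in the appendix for completeness.

**Proposition 2.2.** At every $\alpha\in[\alpha_1,\alpha_2]$, split conformal prediction with an even split and a least squares fit has excess length at most $C\log M/n$ when $|\mathcal F|\le M$ and $M\ge2$. For the halfspaces of Section 3.3, the bound is $C\log n/n$.

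Work on `stabCP` has concentrated on upper bounds. Lee and Zhang (2025) gave a leave-one-out version that shares one fit across test points, with pointwise bounds for several learners. Razafindrakoto et al. (2026) studied the tightness of approximate full conformal sets for kernel methods. Other corrections use differential privacy (Cho and Awan, 2026) or tournaments (Bhattacharyya et al., 2026). We know of no earlier result showing that the stability correction forces a slower rate for every learner.

The closest lower bounds concern accuracy under a single stability constant. Following Dwork and Feldman (2018), Dagan and Feldman (2020) proved that a $\gamma$-uniformly stable classifier for a class of VC dimension $d$ has worst-case error at least of order $1\wedge (d-1)/(\gamma n)$. Chakraborty et al. (2026) developed minimax theory under worst-case and average-case stability constraints.

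Two obstacles prevent these results from bounding the length of `stabCP`. First, `stabCP` has one bound per point. Our halfspace learner has $\{0,1\}$-valued predictions and no useful uniform stability, yet it beats the rate $n^{-1/2}$ suggested by a single constant. Second, the residuals are computed in sample. A learner can overfit, or react to the imputed label, so as to offset the correction. We must show that it cannot offset all of it.

## 3 Optimal Length under Algorithmic Stability

**Definition 3.1 (Blind learners).** A learner is *blind* if, for every $i$, the prediction $g_i$ lies in $[0,1]$ and does not depend on $y_i$. Its risk and mean influence are
$$r(g,f)=\mathbb E\big(g_N(y)-f(x_N)\big)^2,\qquad \bar I(g)=\mathbb E I_{1N}.$$
We put
$$T(\mathcal F,P)=\inf_{g\text{ blind}}\Big\{\sup_{f\in\mathcal F}r(g,f)+\bar I(g)\Big\}.$$

By exchangeability, $\mathbb EI_{ij}=\bar I(g)$ for all $i\ne j$.

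**Theorem 3.2.** For every $\mathcal F$ and $P$,
$$c\,T(\mathcal F,P)\ \le\ \Delta^*(\mathcal F,P)\ \le\ C\Big(T(\mathcal F,P)+\frac{\sqrt{\log n}}n\Big),$$
and the upper bound needs only one fit. Moreover, a procedure with one imputed value and $\mathbb E\tau_N\ge\mathbb E\tau_1$ satisfies $\sup_f\Delta_\alpha(f)\ge c\,T(\mathcal F,P)$ at every $\alpha\in[\alpha_1,\alpha_2]$.

The last condition holds for constant bounds, for $\tau_i\propto\|x_i\|$ as in Ndiaye (2022), and for $\tau_i\propto\|x_i\|\|x_N\|$ as used by Lee and Zhang (2025).

*Proof.* For the lower bound, fix a procedure and $f$. We may assume that all $I_{ii}$ are almost surely finite, since otherwise $\Gamma^{(\alpha)}=\mathbb R$ with positive probability.

**Step 1: a valid interval inside every batch.** Let $h_i$ be the midpoint of the infimum and supremum of $g_i$ as $y_i$ varies. Then $h_i$ does not depend on $y_i$, and $|h_i-g_i|\le I_{ii}/2$. Changing $y_j$ moves $h_i$ by at most $I_{ij}$. Projecting each $h_i$ onto $[0,1]$ therefore gives a blind learner $\bar h$, not depending on $f$, with
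$$r(\bar h,f)\le\mathbb E[\delta^2\wedge1],\qquad \bar I(\bar h)\le\mathbb E[I_{1N}\wedge1],\qquad\text{where }\delta=h_N-f(x_N).\tag{1}$$
We will bound both expectations by $C\Delta(f)$. Define
$$V_i=\inf_z|y_i-g_i(y(z))|+I_{iN}+\tfrac12I_{NN}\quad(i\in[n]),\qquad R_\alpha=V_{(k)} .$$
For every $\hat z$, we have $U_{(k)}(\hat z)+I_{NN}/2\ge R_\alpha$ and $|g_N(y(\hat z))-h_N|\le I_{NN}/2$. Since $\tau_N\ge I_{NN}$,
$$\Gamma^{(\alpha)}\supset[h_N\pm R_\alpha],\qquad |\Gamma^{(\alpha)}_{\hat z}|\ge2R_\alpha+\tau_N.\tag{2}$$

The scores $E_i=|y_i-g_i(y)|$, $i\in[N]$, are exchangeable, so $\mathbb P(E_N\le E_{(k)})\ge1-\alpha$. Also $V_i\ge E_i+I_{NN}/2$ and $|y_N-h_N|\le E_N+I_{NN}/2$. Hence $[h_N\pm R_\alpha]$ covers $y_N$ with probability at least $1-\alpha$. As $(\delta,R_\alpha)$ is independent of $\varepsilon_N$, this reads
$$\mathbb E\,G_\delta(R_\alpha)\ge1-\alpha.\tag{3}$$

**Step 2: a short valid interval has an accurate centre and a concentrated radius.** For $\alpha\in[\alpha_1,\alpha_2]$, $t\ge0$ and $u\in\mathbb R$,
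$$G_u(t)\le1-\alpha+G'(q_\alpha)(t-q_\alpha)-c\big[(t-q_\alpha)^2\wedge1+u^2\wedge1\big].\tag{4}$$
Indeed, $G$ is concave and $G''$ is bounded away from zero near $q_\alpha$. So $G(t)$ lies below its tangent by at least $c[(t-q_\alpha)^2\wedge1]$. When $|t-q_\alpha|\le q_{\alpha_2}/2$, the identity $\partial_uG_u(t)=-G'(t)e^{-u^2/2}\sinh(tu)$ gives $G(t)-G_u(t)\ge c(u^2\wedge1)$. For the other values of $t$, the tangent gap is at least a constant and absorbs this term.

Let $e_\alpha=\mathbb ER_\alpha-q_\alpha$. Combining (2), (3) and (4),
$$\tfrac12\Delta_\alpha(f)\ \ge\ e_\alpha\ \ge\ c\,\mathbb E\big[(R_\alpha-q_\alpha)^2\wedge1+\delta^2\wedge1\big].\tag{5}$$
This controls the risk in (1). It also proves the single-level claim, because under its hypotheses (2) gives $\Delta_\alpha(f)\ge2e_\alpha+\mathbb E\tau_N\ge2e_\alpha+\mathbb EI_{1N}$.

**Step 3: the correction cannot be offset.** Let $\alpha_0=(\alpha_1+\alpha_2)/2$. Choose a smooth nondecreasing function $\chi$ equal to $0$ on $[0,q_{\alpha_0}]$ and to $1$ on $[q_{\alpha_1},\infty]$. Put $D_\alpha=\mathbb E\chi(R_\alpha)-\chi(q_\alpha)$. We bound it in three ranges.

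- For $\alpha\in[\alpha_1,\alpha_2]$ and $t\ge0$, we have $\chi(t)-\chi(q_\alpha)\le\chi'(q_\alpha)(t-q_\alpha)+C[(t-q_\alpha)^2\wedge1]$. By (5), $D_\alpha\le C\Delta_\alpha(f)$.
- For $\alpha<\alpha_1$, we have $\chi(q_\alpha)=1$, so $D_\alpha\le0$.
- For $\alpha>\alpha_2$, monotonicity of $R_\alpha$ gives $D_\alpha\le D_{\alpha'}$ for every $\alpha'\in[\alpha_0,\alpha_2]$.

Thus $\int_0^1D_\alpha\,d\alpha\le C\Delta(f)$. On the other hand,
$$\int_0^1\chi(R_\alpha)\,d\alpha=\frac1N\Big(1+\sum_{i=1}^n\chi(V_i)\Big),\qquad\int_0^1\chi(q_\alpha)\,d\alpha=\mathbb E\chi(|\varepsilon|).$$
The $V_i$ are identically distributed and $\chi\le1$, so
$$C\Delta(f)\ \ge\ \mathbb E\chi(V_1)-\mathbb E\chi(|\varepsilon|)=\int\chi'(t)\,\big[G(t)-\mathbb P(V_1\le t)\big]\,dt.\tag{6}$$

Put $s_{ij}=(I_{ij}+I_{jj}-I_{ii})/2$, and suppose first that $I_{1N}<\infty$. As $(y_1,y_N)$ varies, $g_1$ stays in an interval of length at most $I_{11}+I_{1N}$. Its midpoint $m$ depends only on $X$ and $y_2,\dots,y_n$, and
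$$V_1\ge|y_1-m|+s_{1N}.\tag{7}$$
Therefore $\mathbb P(V_1\le t\mid X)\le G(t-s_{1N})$. This also holds when $I_{1N}=\infty$, as both sides vanish.

The variables $s_{1N}$ and $s_{N1}$ have the same law. The diagonal terms cancel in their sum, which is at least $I_{1N}/2$. Let
$$u=c_0(I_{1N}\wedge1),\qquad c_0=\tfrac14\wedge(q_{\alpha_2}-q_{1/2}).$$
For $t\in[q_{\alpha_0},q_{\alpha_1}]$, we claim that
$$G(t-s_{1N})+G(t-s_{N1})\le2G(t-u).$$
If both arguments on the left are nonnegative, this follows from concavity and monotonicity. Otherwise the left side is at most $1$, while $G(t-u)\ge1/2$. Taking expectations,
$$\mathbb P(V_1\le t)\le\mathbb EG(t-u)\le G(t)-G'(q_{\alpha_1})\,\mathbb Eu .$$
By (6), $\mathbb E[I_{1N}\wedge1]\le C\Delta(f)$. With (1) and (5), this proves the lower bound.

**Step 4: the upper bound.** Let $g$ be blind, and take $\hat z=0$ and $\tau_i=I_{iN}$. Then $\tau_N=0$. For $\alpha\in[1/N,1)$, validity and Jensen's inequality give
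$$1-\alpha\le\mathbb EG(U_{(k)})\le G(\mathbb EU_{(k)}),$$
so $\Delta_\alpha(f)\ge0$. We may therefore enlarge the range of integration:
$$(\alpha_2-\alpha_1)\Delta(f)\le\int_{1/N}^1\Delta_\alpha(f)\,d\alpha=2\Big(\frac nN\mathbb EU_1-\mathbb E|\varepsilon|+\int_0^{1/N}q_\alpha\,d\alpha\Big).$$
The last integral is at most $C\sqrt{\log n}/n$. Next, $U_1\le|y_1-g_1(y)|+2\tau_1$, and $g_1(y)-f(x_1)$ is independent of $\varepsilon_1$. Since $\mathbb E|\varepsilon-u|\le\mathbb E|\varepsilon|+u^2$ for every real $u$,
$$\Delta(f)\le C\Big(r(g,f)+\mathbb E\tau_1+\frac{\sqrt{\log n}}n\Big).\tag{8}$$
Optimizing over $g$ finishes the proof. ∎

**Remark 3.3 (Leave-one-out `stabCP`).** Suppose that adding an observation at $x'$ to any sample of size $n-1$ or $n$ moves the prediction at $x$ by at most $t(x,x')<\infty$. Let $\mu$ be the fit on the $n$ observed pairs. The method of Lee and Zhang (2025) returns $[\mu(x_N)\pm V_{(k)}]$, where
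$$V_i=|y_i-\mu(x_i)|+t(x_i,x_N)+t(x_N,x_N).$$
It obeys the same lower bound $\sup_f\Delta(f)\ge cT$. To see this, let $h_i$ be the prediction at $x_i$ without observation $i$, let $m$ be the prediction at $x_1$ without observations $1$ and $N$, and replace $I_{ij}$ by $2t(x_i,x_j)$. Then (1) and (7) hold, and (3) is the coverage guarantee of their method. Steps 2 and 3 are unchanged.

### 3.1 A Lower Bound on the Trade-off

If two regression functions differ at $x_N$, an accurate learner must be sensitive to labels on the set where they differ. We choose this set at random, so that it rarely contains any given point. Label-free bounds must cover all the choices at once. The proof adapts the coupling argument for uniform stability (Dagan and Feldman, 2020; Chakraborty et al., 2026) to a matrix of influences.

**Lemma 3.4.** Let $\Pi$ be a prior on $\mathcal F$ and let $\eta,\rho,\theta>0$. Suppose that $f_0,f_1\in\mathcal F$ can be drawn given $x_N$, independently of $x_1,\dots,x_n$, so that the following hold for some sets $B(x)$.

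1. $|f_0-f_1|\le\eta$ everywhere, with equality at $x_N$ almost surely.
2. For $b=0,1$, the law of $(x_N,f_b)$ has density at most $1/\rho$ with respect to $P\otimes\Pi$.
3. For every $x'\notin B(x_N)$, $\ \mathbb P(f_0(x')\ne f_1(x')\mid x_N)\le\theta$.
4. $n\eta^2\,\mathbb P\big(x_1\in B(x_N),\ f_0(x_1)\ne f_1(x_1)\big)\le1/16$.

Then every blind learner satisfies $\bar I(g)\ge1/(8n\theta)$ or $\sup_fr(g,f)\ge\rho\eta^2/50$.

*Proof.* Assume that $\bar I(g)<1/(8n\theta)$. Given $X,f_0,f_1$, we couple vectors $y^0,y^1\in\mathbb R^n$ of labels generated from $f_0$ and $f_1$. Use one maximal coupling for the block $\{j\in[n]:x_j\in B(x_N)\}$, and independent maximal couplings for the other coordinates.

The total variation distance between $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(v,\mathrm{Id})$ is at most $\|v\|/2$. By conditions 1 and 4 and Jensen's inequality, the two blocks differ with probability at most $1/8$. For the other coordinates, put
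$$W=\sum_{j\in[n]:\,x_j\notin B(x_N)}I_{Nj}\,\mathbb 1\{y_j^0\ne y_j^1\}.$$
Since $I_{Nj}$ depends only on $X$, condition 3 gives $\mathbb EW\le n\bar I(g)\theta\eta/2$. Hence $\mathbb P(W\ge\eta/2)\le1/8$.

With probability at least $3/4$, we thus have $|g_N(y^0)-g_N(y^1)|<\eta/2$. On this event, one of the two predictions has error above $\eta/4$. The two mean squared errors therefore sum to at least $3\eta^2/64$. By condition 2, each is at most $\rho^{-1}\int r(g,f)\,d\Pi(f)$. ∎

### 3.2 Finite Dictionaries

Let $\Delta^*_{n,M}$ be the supremum of $\Delta^*(\mathcal F,P)$ over all $P$ and all classes with $|\mathcal F|\le M$. Without a stability requirement, selecting among $M$ functions costs $\log M/n$ in risk, and fitting their span costs $M/n$ (Tsybakov, 2003). For $M\le n$, the optimal rate of `stabCP` lies between the two.

**Theorem 3.5.** For $\log n\le M\le2^{n/2}$,
$$c\,\psi_{n,M}\ \le\ \Delta^*_{n,M}\ \le\ C\min\Big\{\frac{\sqrt M\log M}n,\ \sqrt{\frac{\log M}n}\Big\},$$
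where $\psi_{n,M}=\sqrt M/n$ if $M\le n$, and $\psi_{n,M}=\sqrt{\log(eM/n)/n}$ otherwise.

By Theorem 3.2 and $M\ge\log n$, it suffices to prove both bounds for $T$. The lower bound uses lines over a finite field, a class also studied in private learning (Feldman and Xiao, 2015).

*Proof of the lower bound.* Let $p$ be a prime, let $1\le L\le p$, and put $\eta=1\wedge p/(4\sqrt n)$. Let $P$ be uniform on $\mathbb F_p^2\times[0,1]$. The last coordinate only makes $P$ atomless, and we write $(u,v)$ for the first two. For $s,a\in\mathbb F_p$ and $\omega\in\{0,1\}^L$, define
$$f_{s,a,\omega}(u,v)=\eta\sum_{l=1}^L\omega_l\,\mathbb 1\{v=su+a+l\}.$$
There are at most $p^22^L$ such functions. Let $\Pi$ be induced by uniform parameters.

Given $x_N$, draw $s$, $\omega$ and $l\in[L]$ uniformly, and choose $a$ so that the $l$-th line passes through $x_N$. Let $f_0=f_{s,a,\omega}$, and obtain $f_1$ by flipping $\omega_l$. For both functions, the parameters are uniform conditionally on an event of probability $\rho=L/p$. The functions differ exactly on the line of slope $s$ through $x_N$.

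Let $B(x)$ consist of the points with the same $(u,v)$ as $x$. Condition 3 holds with $\theta=1/p$, and condition 4 holds because $n\eta^2/p^2\le1/16$. Lemma 3.4 yields
$$T\ge c\min\{L\eta^2/p,\ p/n\}\ge c\min\{L/p,\ p/n\}.$$

We choose $p$ by Bertrand's postulate. If $M\le4n$, take $L=1$ and $p\in[\sqrt{M/8},\sqrt{M/2}]$. This gives $T\ge c\sqrt M/n$. If $M>4n$, take $L=\lfloor\log_4(M/n)\rfloor\le n/4$ and $p\in[\sqrt{nL}/2,\sqrt{nL}]$. Then $L\le p$ and $p^22^L\le n4^L\le M$, and we get $T\ge c\sqrt{L/n}$. ∎

For the upper bound, projection onto the span of $\mathcal F$ has mean absolute weight at most $\sqrt M/n$, but risk of order $M/n$. We use it only to localize each prediction, an idea familiar from private estimation (Smith, 2011). Within the resulting windows, we apply exponential weights (McSherry and Talwar, 2007) to a tournament of pairwise tests in the style of Birgé (1983) and Baraud (2011). Clipping the tests at the width of the windows makes them stable.

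*Proof of the upper bound.* We work conditionally on $X$.

**Construction.** Let $b_j=\operatorname{sign}(y_j)\in\{-1,1\}$. Under $f$, its mean is $v_j^f=G(f(x_j))$, which belongs to $J=[0,G(1)]$. The map $G^{-1}$ is Lipschitz on $J$. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the span of the vectors $v^f$. Put
$$\kappa=1+\sqrt{2\log M},\qquad a_i=1\wedge\kappa\sqrt{H_{ii}},\qquad A=N\wedge\kappa^2M,\qquad\beta=\sqrt{\log M/A}.$$
Then $\sum_ia_i^2\le A$, $\operatorname{tr}H\le M\wedge A$ and $\beta\le1$.

Let $\tilde v_i$ be the projection of $\sum_{j\ne i}H_{ij}b_j$ onto $J$, and let $\pi_i$ denote projection onto $[\tilde v_i\pm a_i]$. Define
$$K(f,f')=\sum_{j=1}^N\Big(b_j-\frac{v^f_j+v^{f'}_j}2\Big)\big[v^{f'}_j-v^f_j\big]_{a_j},\qquad S_f=\max_{f'\in\mathcal F}K(f,f'),$$
$$w_f=\frac{e^{-\beta S_f}}{\sum_{f'}e^{-\beta S_{f'}}},\qquad u_i=\sum_fw_f\,\pi_i(v_i^f)\in J.$$
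The prediction $g_i$ is $G^{-1}(u_i)$, evaluated with $b_i$ replaced by $1$. This learner is equivariant and blind.

**Influence.** If the scores move along a segment $S+\lambda\dot S$, then for any fixed vector $\phi$,
$$\frac d{d\lambda}\sum_fw_f\phi_f=-\beta\operatorname{Cov}_w(\phi,\dot S).\tag{9}$$
Changing $b_j$ moves every $S_f$ by at most $2a_j$, and $|\pi_i(v_i^f)-\tilde v_i|\le a_i$. So the change of weights moves $u_i$ by at most $2\beta a_ia_j$. The change of $\tilde v_i$ moves it by at most $2|H_{ij}|$. Since $\sum_{i,j}H_{ij}^2=\operatorname{tr}H$, the Cauchy–Schwarz inequality gives
$$\frac1{Nn}\sum_{i\ne j}I_{ij}\le\frac Cn\big(\sqrt{\operatorname{tr}H}+\beta A\big)\le\frac{C\sqrt{A\log M}}n .$$

**Risk.** Let $f^*$ be the true function. Put
$$v=v^{f^*},\qquad\xi=b-v,\qquad\gamma_j^f=[v_j^f-v_j]_{a_j},\qquad D_f=\|\gamma^f\|^2,$$
and let $Z=\max_f\{\langle\xi,\gamma^f\rangle-D_f/4\}$. The $\xi_j$ are independent, centred and $1$-subgaussian. Hence $\mathbb Ee^{Z/2}\le M$, and $\mathbb EZ\le2\log M$.

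Since $\langle v^f-v,\gamma^f\rangle\ge D_f$, we have $K(f^*,f)\le Z-D_f/4$. As $K$ is antisymmetric, this implies $S_{f^*}\le Z$ and $S_f\ge D_f/4-Z$. The entropy of $w$ is at most $\log M$, so $\sum_fw_fS_f\le S_{f^*}+\log M/\beta$. It follows that
$$\mathbb E\sum_fw_fD_f\le16\log M+4\log M/\beta.\tag{10}$$
Moreover $|\pi_i(v_i^f)-\pi_i(v_i)|\le|v_i^f-v_i|\wedge2a_i\le2|\gamma_i^f|$. By Jensen's inequality,
$$\|u-v\|^2\le8\sum_fw_fD_f+2\sum_i\big(|\tilde v_i-v_i|-a_i\big)_+^2.\tag{11}$$

The terms with $a_i=1$ in the last sum vanish. For the others, $Hv=v$ gives $|\tilde v_i-v_i|\le\sqrt{H_{ii}}+|\zeta_i|$. Here $\zeta_i=\sum_{j\ne i}H_{ij}\xi_j$ is subgaussian with variance proxy $H_{ii}$. Integrating its tail,
$$\mathbb E\big(|\zeta_i|-\sqrt{2H_{ii}\log M}\big)_+^2\le4H_{ii}/M .$$
So the last sum in (11) has expectation at most $4$.

Finally, replacing $b_i$ by $1$ leaves $\tilde v_i$ unchanged and moves $u_i$ by at most $2\beta a_i^2$. The squares of these changes sum to at most $4\beta^2A=4\log M$. Altogether, $N\,r(g,f^*)\le C\sqrt{A\log M}$. Thus $T\le C\sqrt{A\log M}/n$, which is the claimed bound. ∎

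### 3.3 Halfspaces

The dictionaries above change with $n$. A polynomial gap also appears in a fixed parametric model. Let $P$ be uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\mathcal F$ consist of the functions $f_w(x)=\mathbb 1\{\langle w,x\rangle\ge0\}$ for $w\in\mathbb S^d$.

**Theorem 3.6.** For every $d\ge2$,
$$c\,n^{-d/(2d-1)}\ \le\ \Delta^*(\mathcal F,P)\ \le\ C\Big(\frac{\log n}n\Big)^{d/(2d-1)}.$$

*Proof.* Again it suffices to bound $T$. Given $x=x_N$, write $x'_\perp$ for the component of $x'$ orthogonal to $x$.

**Lower bound.** Let $t=n^{-d/(2d-1)}$ and $\varphi=c_1n^{-1/(2d-1)}$, and let $\Pi$ be uniform. Draw $w_0$ uniformly subject to $|\langle w_0,x\rangle|\le t$, and put $w_1=w_0-2\langle w_0,x\rangle x$. The functions $f_{w_0},f_{w_1}$ satisfy conditions 1 and 2 of Lemma 3.4 with $\eta=1$ and $\rho\ge ct$.

The two vectors have the form $\pm sx+\sqrt{1-s^2}\,u$, where $|s|\le t$ and $u$ is uniform on the unit sphere of $x^\perp$. They classify $x'$ differently only if $|\langle u,x'_\perp\rangle|\le2t$. As $d\ge2$, this has probability at most $Ct/\|x'_\perp\|$.

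Take $B(x)=\{x':\|x'_\perp\|\le\varphi\}$. Condition 3 holds with $\theta=Ct/\varphi$. The left side of condition 4 is at most
$$Cnt\int_0^\varphi r^{d-2}\,dr\le Cc_1^{d-1},$$
which is below $1/16$ for small $c_1$. Hence $T\ge c\min\{t,\varphi/(nt)\}\ge c\,n^{-d/(2d-1)}$.

**Upper bound.** Choose a net $\mathcal F_0\subset\mathcal F$ of size at most $Cn^{2d}$, such that each $f\in\mathcal F$ differs from some member of $\mathcal F_0$ on a set of mass at most $1/(nN)$. The two laws of the data are then within $1/n$ in total variation. At a cost of $C/n$ in risk, we may assume that the true function $f_w$ belongs to $\mathcal F_0$.

Put $\varphi=(\log n/n)^{1/(2d-1)}$. To predict at $x$, run least squares over $\mathcal F_0$ on the other observations in the cap
$$\{x':\langle x',x\rangle>0,\ \|x'_\perp\|\le\varphi\},$$
breaking ties in a fixed order. This learner is blind. Its influence $I_{ij}$ vanishes unless $x_j$ lies in the cap of $x_i$, so $\bar I\le C\varphi^d$.

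Let $s=|\langle w,x\rangle|$, and consider the part of the cap where $|\langle w,x'_\perp\rangle|<s/2$. This slab has mass at least $c\varphi^{d-1}(s\wedge\varphi)$, and $f_w$ equals $f_w(x)$ on it. The reflection $x'_\perp\mapsto-x'_\perp$ preserves the slab and $P$. The sum of two mirror points is a positive multiple of $x$, so any $f'\in\mathcal F$ equals $f'(x)$ at one of them at least. Consequently, if $f'(x)\ne f_w(x)$, then $f'\ne f_w$ on at least half of the slab.

By the least squares bound (12) in the appendix and a union bound, the conditional probability of an error at $x$ is at most
$$Cn^{2d}\exp\{-cn\varphi^{d-1}(s\wedge\varphi)\}.$$
Since $n\varphi^{2d-1}=\log n$ and $\varphi^d=o(\varphi)$, this is at most $1/n$ when $s\ge C\varphi^d$ with $C$ large. The remaining points $x$ have mass $O(\varphi^d)$. Thus $T\le C\varphi^d$. ∎

## 4 Discussion

With label-free bounds, no choice of learner or batch makes `stabCP` as efficient as splitting in these models. For halfspaces on $\mathbb S^2$, the best excess length is about $n^{-2/3}$, against about $n^{-1}$ for splitting. For dictionaries of size $n^2$, it is about $n^{-1/2}$. The bounds must cover every regression function that could have generated the labels, whereas a calibration set measures the error under the true one.

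The restriction to label-free bounds cannot be dropped. Appendix A.2 shows that bounds computed from the observed labels give excess length $O((\log M+\sqrt{\log n})/n)$ for every dictionary. Improving the rates of this method therefore requires bounds that use the labels.

Our results concern Gaussian noise and the absolute residual score. Logarithmic gaps remain for halfspaces and for dictionaries with $M\le n^{1+o(1)}$. The upper bounds, and the lower bounds in their full generality, are averages over a window of levels. At a single level, we prove the lower bound for one imputed value under $\mathbb E\tau_N\ge\mathbb E\tau_1$, and we do not know whether these conditions can be removed.

## A Appendix

### A.1 Least Squares and the Split Benchmark

Consider $m$ observations generated from $f$, another function $f'$ with values in $[0,1]$, and a measurable set $B$. Then
$$\mathbb P\Big(\sum_{x_j\in B}(y_j-f'(x_j))^2\le\sum_{x_j\in B}(y_j-f(x_j))^2\Big)\le\exp\Big(-\frac m9\int_B(f-f')^2\,dP\Big).\tag{12}$$
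Indeed, with $\delta_j=(f'-f)(x_j)\mathbb 1\{x_j\in B\}$, the event is $\sum_j(2\varepsilon_j\delta_j-\delta_j^2)\ge0$. Markov's inequality applies with
$$\mathbb Ee^{(2\varepsilon_j\delta_j-\delta_j^2)/4}=\mathbb Ee^{-\delta_j^2/8}\le1-\mathbb E\delta_j^2/9 .$$

*Proof of Proposition 2.2.* Let $\hat f$ be the least squares fit on the first half of the sample, and put $e=\int(\hat f-f)^2\,dP$. For a dictionary, (12) and a union bound give $\mathbb Ee\le C\log M/n$. For halfspaces, fitting over the net $\mathcal F_0$ gives $\mathbb Ee\le C\log n/n$.

Given $\hat f$, let $F$ be the distribution function of an absolute calibration residual. We have $F(t)\ge G(t)-e$, because $G_\delta\ge G-\delta^2$. We also have $F(t)\ge G(t-1)$. Thus $F^{-1}(u)\le G^{-1}(u)+1$ for all $u$, and $F^{-1}(u)\le G^{-1}(u)+Ce$ for $u\le1-\alpha_1/2$.

The split radius is $F^{-1}(Q)$, where $Q$ is a uniform order statistic independent of $\hat f$. It has mean $1-\alpha+O(1/n)$ and variance $O(1/n)$, and $\mathbb P(Q>1-\alpha_1/2)\le e^{-cn}$. Since $\mathbb E[G^{-1}(Q)^2]\le n$, this tail event contributes $O(1/n)$ by the Cauchy–Schwarz inequality. On its complement, a second-order expansion of $G^{-1}$ at $1-\alpha$ applies. We obtain $\mathbb EF^{-1}(Q)\le q_\alpha+C(\mathbb Ee+1/n)$. ∎

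### A.2 Stability Bounds That Use the Labels

**Proposition A.1.** If $|\mathcal F|\le M$, there is a blind learner for which `stabCP` with the bounds
$$\tau_i=\sup_{z,z'}|g_i(y(z))-g_i(y(z'))|$$
satisfies $\sup_f\Delta(f)\le C(\log M+\sqrt{\log n})/n$. These bounds are computed by evaluating the learner at $z=\pm1$.

*Proof.* Use the learner of Theorem 3.5 with all $a_i=1$ and $\beta=1$. It depends only on the signs of the labels. The clipping and the projections $\pi_i$ are inactive, and $w_f\propto\exp(-\|b-v^f\|^2/2)$.

Put $W_i=\sum_fw_f(v_i^f-v_i)^2$, evaluated at the true labels. The derivation of (10) still applies, so exchangeability gives $\mathbb EW_i\le20\log M/N$.

Moving $b_j$ by $\lambda$ changes $S_f$ by $-\lambda v_j^f$, up to a term common to all $f$. In particular, moving $b_i$ and $b_N$ within $[-1,1]$ multiplies each weight by at most $e^4$. Jensen's inequality and (9) now give
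$$(g_i(y)-f^*(x_i))^2\le CW_i,\qquad\tau_i\le C\sqrt{W_iW_N}\le C(W_i+W_N).$$
Step 4 of Theorem 3.2 applies to these bounds as well. They do not depend on $y_N$, they dominate the effect of the imputation, and $\tau_N=0$. The result follows from (8). ∎
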